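# Order-Sharp Thresholds for Non-Bayesian Social Learning with Belief-Dependent Weights on Lattices and Tree-Like Expanders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study non-Bayesian social learning between two states when the network weights may depend on the agents' beliefs, while each weight stays within a factor $1\pm\delta$ of that of a lazy random walk. Only some agents, the experts, receive signals. For the log-linear rule and experts spaced at distance of order $R$, we determine up to constant factors the largest $\delta$ for which learning is guaranteed. It is $R^{-1/3}$ on tori of every dimension, and $R^{-2/3}$ on regular expanders that are trees up to distance $R$ from the experts. Above these thresholds, a simple local reweighting almost surely makes every agent certain of the false state in the limit. This holds for every fixed pair of distinct, full-support distributions on a finite signal set, with constants independent of the number of agents. For the linear rule with one expert on a large random regular graph, the long-run average belief in the truth passes from near 1 to near 0 at the same scale, $\delta\asymp(\log n)^{-2/3}$.

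## 1. INTRODUCTION

Whom people listen to depends on what is being said. A platform may show one opinion slightly more often than another, and a reader may attend slightly more to friends who reinforce her views. The influence network is then correlated with the evidence that travels through it.

The standard convergence theorems for non-Bayesian learning exclude such correlation, both for the linear rule of [2] and for the log-linear rule of [3, 4]. Parasnis, Franceschetti and Touri [1] study learning on random digraphs under weak connectivity conditions: recurring $\gamma$-epochs, and membership in Class $\mathcal P^*$, which keeps every agent's social power bounded below. They assume that the network is independent across time and independent of the signals. They conjecture extensions to log-linear learning and to dependent digraphs, and in [8] they ask which networks hinder learning.

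We ask how much dependence on the signals a network can tolerate. We fix a connected graph and let every weight vary within a factor $1\pm\delta$, in any way that depends on the past. Every realization is then uniformly strongly connected, so it has recurring $\gamma$-epochs and belongs to Class $\mathcal P^*$ [1, Lemma 3]. Any failure to learn is therefore caused by dependence alone.

Our contributions, all for two states, are as follows.

1. ***Thresholds for the Log-Linear Rule:*** With experts spaced at distance of order $R$, the critical $\delta$ has order $R^{-1/3}$ on tori and $R^{-2/3}$ on tree-like expanders (Theorems 1 and 2). Signal quality affects only the constants.
2. ***Bounds for Other Networks:*** Under the same rule, every graph tolerates a $\delta$ of order $t_{\rm mix}^{-2/3}$, where $t_{\rm mix}$ is its mixing time. On all bounded-degree expanders, and on all graphs of uniformly subexponential growth, the tolerance tends to zero as the experts move apart.
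3. ***Results for the Linear Rule:*** With one expert, the threshold for long-run average beliefs on large random regular graphs has order $(\log n)^{-2/3}$. On tori we prove a sufficient condition for failure (Theorem 3).
4. ***Method:*** We determine how fast an expert's social power can change. The shortest time scale is $\delta^{-2}$ on tori and $\delta^{-1/2}$ on tree-like expanders.

*Related works:* Shahrampour, Rahimian and Jadbabaie [6] study a signal-dependent switching rule whose matrices are doubly stochastic, so that social power is constant. Molavi, Tahbaz-Salehi and Jadbabaie [3] prove learning for smooth aggregation rules with suitably bounded curvature. Oukaci, Rodríguez Farrés and Cerquides [7] extend this to heterogeneous, time-varying rules, which they rewrite as log-linear rules with belief-dependent weights. We restrict the size of the dependence and impose no smoothness.

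That a small bias can greatly change the stationary law of a random walk is known from Azar et al. [9]; see [10] for time-dependent biases. Our problem also requires the time resolution of such control. The use of absolute probability sequences follows [1, 5].

Section 2 defines the model and Section 3 introduces the main tool. Section 4 states and proves the results, Section 5 applies them, and Section 6 lists what remains open.

**Notation:** We write $A(t:s)=A(t-1)\cdots A(s)$ and $\nu(U)=\sum_{u\in U}\nu(u)$. The ball of radius $r$ about $u$ is $B(u,r)$, and $u\sim v$ denotes adjacency. Positive constants $c,C$ may change from line to line. They depend only on the signal distributions, the degree bound $\Delta$ and, for expanders, the gap $\sigma$. Subscripts indicate further dependence. The symbols $O(1)$ and $o(t)$ refer to $t\to\infty$ with everything else fixed.

## 2. PROBLEM FORMULATION

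### 2.1 The Learning Model

The $n$ agents are the vertices of a connected undirected graph $G$ with maximum degree $\Delta$. Let $P=(p_{uv})$ be the symmetric stochastic matrix whose off-diagonal entries are $1/(2\Delta)$ for $u\sim v$ and zero otherwise. Thus $p_{uu}\ge1/2$.

There is a true state $\theta^*$ and a false state $\theta^\dagger$. At time $t$, agent $u$ assigns probability $x_u(t)$ to $\theta^\dagger$ and $y_u(t)=1-x_u(t)$ to $\theta^*$. All priors lie in $(0,1)$.

Each agent $o$ in a nonempty set $S$ of *experts* observes signals $\omega_{o,1},\omega_{o,2},\dots$ with law $l(\cdot|\theta^*)$, independently across experts and times. The laws $l(\cdot|\theta^*)\neq l(\cdot|\theta^\dagger)$ are strictly positive on a finite set. Put
$$\xi_o(s)=\log\frac{l(\omega_{o,s}|\theta^\dagger)}{l(\omega_{o,s}|\theta^*)}\quad(o\in S),\qquad \xi_u(s)=0\quad(u\notin S).$$
Then $|\xi_o(s)|\le K$ and $\mathbb E\,\xi_o(s)=-D$ for some $K,D>0$. Fix a signal value for which $\xi_o=\kappa>0$. We call it *misleading* and denote its probability by $q$.

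Given stochastic matrices $A(s)$, the *log-linear rule* [3, 4] for $z_u=\log(x_u/y_u)$ is
$$z(s)=A(s-1)z(s-1)+\xi(s).\tag{1}$$
The *linear rule* [1, 2] is
$$x_u(s)=a_{uu}(s-1)\,\mathrm{BU}_{u,s}+\sum_{v\ne u}a_{uv}(s-1)x_v(s-1).\tag{2}$$
Here $\mathrm{BU}_{u,s}$ is the Bayesian update of $x_u(s-1)$ on $\omega_{u,s}$ if $u\in S$, and equals $x_u(s-1)$ otherwise.

The agents *learn* if $x_u(t)\to0$ for all $u$. They *mislearn* if $x_u(t)\to1$ for all $u$.

### 2.2 Belief-Dependent Weights

For $0<\delta\le1/2$, let $\mathcal A_\delta$ be the set of stochastic matrices with $|a_{uv}-p_{uv}|\le\delta p_{uv}$ for all $u,v$.

**Definition 1 (Policy).** A *$\delta$-policy* is a random sequence $A(t)\in\mathcal A_\delta$ adapted to a filtration $(\mathcal F_t)$. The signals up to time $t$ are $\mathcal F_t$-measurable, and later signals are independent of $\mathcal F_t$.

**Definition 2 (Slanted policy).** Under the *slanted policy*, each agent moves weight $\delta/(2\Delta)$ from herself to every neighbor who currently believes more in $\theta^\dagger$ than she does.

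Any product of $\operatorname{diam}G$ matrices from $\mathcal A_\delta$ has all entries at least $(4\Delta)^{-\operatorname{diam}G}$. Hence, under (1) and any policy,
$$\max_u z_u(t)-\min_u z_u(t)=O(1).\tag{3}$$

### 2.3 Network Geometry

Let $R$ be a positive integer. The set $S$ is *$R$-dense* if every agent is within distance $R$ of an expert. It is *$R$-separated* if the balls $B(o,R)$, $o\in S$, are disjoint and each contains an agent at distance exactly $R$ from its center.

A *torus* is the nearest-neighbor graph on $\mathbb Z_L^d$ with $L\ge3$. The graph $G$ is a *$\sigma$-expander* if the second eigenvalue of $P$ is at most $1-\sigma$. It is *tree-like to radius $R$* if it is $\Delta$-regular with $\Delta\ge3$ and every $B(o,R)$, $o\in S$, induces a tree.

Let $t_{\rm mix}$ be the least $j\ge1$ for which all entries of $P^j$ lie in $[\frac1{2n},\frac3{2n}]$. On a $\sigma$-expander we have $|P^j(u,v)-1/n|\le e^{-\sigma j}$, so $\operatorname{diam}G\le t_{\rm mix}\le C\log n$. Moreover, every set $U$ with $|U|\le n/2$ has at least $\Delta\sigma|U|$ boundary edges.

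## 3. Revisiting Absolute Probability Sequences

Stochastic vectors $\nu_s$ form an *absolute probability sequence* for a realized chain if
$$\nu_{s-1}^T=\nu_s^TA(s-1).\tag{4}$$
Such a sequence always exists for all $s\ge0$ [5]. We extend it to negative times by setting $A(s)=P$ for $s<0$. The entry $\nu_s(u)$ is the social power of agent $u$ at time $s$. Under (1),
$$\nu_t^Tz(t)=\nu_0^Tz(0)+\sum_{s=1}^t\sum_{o\in S}\nu_s(o)\xi_o(s).\tag{5}$$
Since $\nu_s$ is determined by later weights, it can be correlated with $\xi(s)$.

For the slanted policy we do not compute $\nu$. Instead, we show that many prescribed sequences satisfy a one-sided form of (5). Define
$$\mathcal E_\nu(f)=\sum_{\{u,v\}:\,u\sim v}\min\{\nu(u),\nu(v)\}\,|f_u-f_v|.$$

**Definition 3 (Admissible sequence).** A sequence of stochastic vectors is *admissible* if, for all $s\geq1$ and $f\in\mathbb R^n$,
$$(\nu_{s-1}-P\nu_s)^Tf\le\frac{\delta}{4\Delta}\,\mathcal E_{\nu_s}(f).$$

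**Lemma 1.** *Consider the slanted policy. Let $f_u(s)=F(x_u(s))$ with $F$ strictly increasing, and suppose $f(s)\ge A(s-1)f(s-1)+\zeta(s)$. Then every admissible sequence satisfies*
$$\nu_t^Tf(t)\ge\nu_0^Tf(0)+\sum_{s=1}^t\Big[\nu_s^T\zeta(s)+\frac{\delta}{4\Delta}\mathcal E_{\nu_s}(f(s-1))\Big].$$

**Proof:** For $f=f(s-1)$ we have
$$(A(s-1)f)_u=(Pf)_u+\frac{\delta}{2\Delta}\sum_{v\sim u}(f_v-f_u)_+.$$
Thus $\nu_s^TA(s-1)f\ge(P\nu_s)^Tf+\frac\delta{2\Delta}\mathcal E_{\nu_s}(f)$. Apply admissibility and sum over $s$. $\square$

The lemma holds path by path. We may therefore choose $\nu$ after seeing all the signals, although the policy itself uses only current beliefs.

## 4. The Main Results and their Derivation

**Theorem 1.** *Under the log-linear rule and any $\delta$-policy, the agents learn almost surely in each of the following cases:*

1. *$G$ is a torus, $S$ is $R$-dense, and $\delta\le cR^{-1/3}$;*
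2. *$G$ is a $\sigma$-expander, $S$ is $R$-dense, and $\delta\le cR^{-2/3}$;*
3. *$G$ and $S$ are arbitrary, and $\delta\le c\,t_{\rm mix}^{-2/3}$.*

**Theorem 2.** *Let $S$ be $R$-separated. Under the log-linear rule and the slanted policy, the agents mislearn almost surely in each of the following cases:*

1. *$G$ is a torus and $\delta\ge CR^{-1/3}$;*
2. *$G$ is a $\sigma$-expander, tree-like to radius $R$, and $\delta\ge CR^{-2/3}$;*
3. *$G$ is a $\sigma$-expander and $\delta\ge CR^{-1/2}$;*
4. *$|B(u,r)|\le V(r)$ for all $u,r$, where $r^{-1}\log V(r)\to0$, and $R\ge C_{\delta,V}$.*

Let $\bar x(t)$ and $\bar y(t)$ denote the averages of $x_u(t)$ and $y_u(t)$ over all agents.

**Theorem 3.** *Consider the linear rule with one expert, and let $\eta\in(0,1)$. The following hold almost surely.*

1. *If $G$ is a $\sigma$-expander, $n\ge C_\eta$, and $\delta\le c_\eta(\log n)^{-2/3}$, then any $\delta$-policy gives $\limsup_t\frac1t\sum_{s\le t}\bar x(s)\le\eta$.*
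2. *If $G$ is a $\sigma$-expander that is tree-like to radius $R$, $n\ge C_\eta$, and $C_\eta R^{-2/3}\le\delta\le\sigma/2$, then the slanted policy gives $\limsup_t\frac1t\sum_{s\le t}\bar y(s)\le\eta$.*
3. *If $G$ is a torus, then the slanted policy gives $\limsup_t\frac1t\sum_{s\le t}y_u(s)\le\eta$ for every agent $u$ at distance at least $C\delta^{-3}\log\frac1{\delta\eta}$ from the expert.*

The exponents come from one comparison. Reweighting over distance $R$ can multiply an expert's power by $e^{c\delta R}$, but only in pulses that last at least some time $T$. A run of $T$ misleading signals has probability $q^T$. Learning fails when $e^{c\delta R}q^T$ is large, that is, when $\delta R$ exceeds a multiple of $T$. The next two steps identify $T$.

### Using Absolute Probability Sequences to Locate the Threshold

***1) Social Power Cannot Change Quickly.*** For an interval $J$ of times, write $N_J=\sum_{s\in J}\nu_s$. For a sequence $\chi$, write $\langle\chi\rangle_s=\frac1T\sum_{h=0}^{T-1}\chi_{s+h}$.

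**Lemma 2.** *Let $\nu$ satisfy (4) with matrices in $\mathcal A_\delta$. Let $\epsilon\in(0,1)$ and $|\chi_s|\le1$, and let $o$ be any agent.*

*(a) On any graph, if $T\le c_\epsilon\delta^{-1/2}$ and all entries of all $\nu_s$ are at most $w^+$, then*
$$\Big|\sum_{s\in J}\nu_s(o)(\chi_s-\langle\chi\rangle_s)\Big|\le\epsilon N_J(o)+Cw^+/\delta.$$

*(b) On a torus, if $T\le c_\epsilon\delta^{-2}$ and $J=\{1,\dots,t\}$, the same sum is at most $\epsilon N_J(o)+O(1)$ in absolute value. Moreover, for all $u$,*
$$N_J(u)\le Ce^{C\delta\operatorname{dist}(u,o)}N_J(o)+O(1).\tag{6}$$
*The $O(1)$ terms are uniform over the matrices.*

**Proof:** Write $N=N_J$. Shifting the summation index by $h$ costs at most $2hw^+$, where we take $w^+=1$ in (b). It therefore suffices to bound $\sum_{s\in J}|\nu_s(o)-\nu_{s-h}(o)|$ for each $h<T$. Let $\epsilon_1$ be a small multiple of $\epsilon$.

(a) Put $r=\lfloor\epsilon_1/\delta\rfloor$. For $m\le2r$, the inequalities $(1-\delta)^mP^m\le A(s:s-m)\le(1+\delta)^mP^m$ give
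$$|\nu_{s-m}(o)-(P^m\nu_s)(o)|\le C\epsilon_1\nu_{s-m}(o).$$

Write $P=(I+Q)/2$ with $Q$ stochastic. Summing (4) over $J$ gives $(1-\delta)PN\le N+w^+\mathbf 1$, and hence $QN\le(1+4\delta)N+4w^+\mathbf 1$. Thus $Q^iN\le C(N+rw^+\mathbf 1)$ for $i\le2r$.

Now $P^m$ is the mixture of the $Q^i$ with Binomial$(m,\frac12)$ weights. For $m=r$ and $m=r+h$, these weights differ by at most $Ch/\sqrt r$ in $\ell^1$. Consequently, for $h\le r$,
$$\sum_{s\in J}|\nu_{s-r}(o)-\nu_{s-r-h}(o)|\le C(\epsilon_1+h/\sqrt r)N(o)+Crw^+.$$
Shift the index by $r$ and take $c_\epsilon$ small.

(b) Let $\bar a_{uv}=\sum_{s\in J}\nu_s(u)a_{uv}(s-1)/N(u)$, using the row of $P$ if $N(u)=0$. Then $\bar A\in\mathcal A_\delta$ and $N^T(I-\bar A)=\nu_t^T-\nu_0^T$. The positivity bound preceding (3) gives $N=t\bar\pi+O(1)$, where $\bar\pi$ is stationary for $\bar A$. Lemma 6 in the Appendix now yields (6).

Put $r=\lfloor(\epsilon_1/\delta)^2\rfloor$. By telescoping,
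$$\nu_{s-m}^T-\nu_s^TP^m=\sum_{j<m}\nu_{s-m+j+1}^T\big(A(s-m+j)-P\big)P^j.$$
The rows of $A-P$ sum to zero. Hence $|((A-P)P^j)(u,o)|\le\delta\nabla_j(u,o)$, with $\nabla_j$ as in Lemma 5. That lemma and (6) give, for $m\le2r$ and $h\le r$,
$$\sum_{s\in J}|\nu_{s-m}(o)-(P^m\nu_s)(o)|\le C\delta\sqrt r\,N(o)+O(1),$$
$$\sum_{s\in J}|((P^{r+h}-P^r)\nu_s)(o)|\le C\sqrt{h/r}\,N(o)+O(1).$$
Use $m=r$ and $m=r+h$, and conclude as in (a). $\square$

***2) Social Power Can Be Concentrated at Chosen Times.*** Let $\beta\in(0,1]$ and let $T\ge3/\beta$ be an odd integer. Starting at any fixed time, divide time into consecutive blocks of length $T$ with centers $s_1,s_2,\dots$. A *selection* is an array $\varepsilon_{o,k}\in\{0,1\}$. For real $s$, set
$$\alpha_o(s)=\sum_k\varepsilon_{o,k}\operatorname{sech}(\beta(s-s_k)).$$
Then $0\le\alpha_o\le5$, $|\alpha_o'|\le\beta\alpha_o$ and $|\alpha_o''|\le\beta^2\alpha_o$.

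**Definition 4 (Pulses).** The network *admits pulses of rate $\beta$ and height $H$* if there are $b>0$ and a nonempty $S'\subseteq S$ with the following property. For all such blocks and selections, some admissible sequence satisfies
$$\tfrac1{10}bH\alpha_o(s)\le\nu_s(o)\le b(1+H\alpha_o(s))\quad(o\in S'),\qquad\nu_s(S\setminus S')\le b.\tag{7}$$

Suppose $o\in S'$, and let $\zeta_s\ge-K$ be numbers that are nonnegative on the blocks selected for $o$. Apply the lower bound in (7) on selected blocks and the upper bound elsewhere. Since $\operatorname{sech}1>\frac12$, summing over the first $m$ blocks gives
$$\sum_s\nu_s(o)\zeta_s\ge bH\sum_{k\le m}\varepsilon_{o,k}\Big[\frac1{20}\sum_{|s-s_k|\le1/\beta}\zeta_s-\frac{8K}{\beta}e^{-\beta T/2}\Big]-KbTm-O(1).\tag{8}$$

In the next two lemmas, $\lambda=c_0\delta$ for a sufficiently small constant $c_0$. To prove admissibility, it then suffices to show $(\nu_{s-1}-P\nu_s)^Tf\le C\lambda\,\mathcal E_{\nu_s}(f)$ with $C$ independent of $c_0$.

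**Lemma 3.** *Suppose $|B(u,r)|\le V(r)$ for all $u,r$, with $V$ subexponential, and put $\Sigma(\lambda)=\sum_{r\ge0}V(r)e^{-\lambda r}$. Let $u_*$ be at distance $r_*$ from an expert $o$. If there are other experts, assume that they are at distance at least $3r_*$ from $u_*$ and that $e^{\lambda r_*/2}\ge2\Sigma(\lambda/6)^2$.*

*Then the network admits pulses with $S'=\{o\}$, height $H\ge e^{\lambda r_*}/\Sigma(\lambda)$, and a rate depending only on $\lambda$ and $V$. On a torus one can take $\beta=c\lambda^2$. In both cases $\nu_s(u)\ge\nu_s(o)$ along every geodesic from $o$ to $u_*$.*

**Proof:** Let $\pi_\lambda(u)=e^{-\lambda\operatorname{dist}(u,u_*)}/Z_\lambda$ be a probability vector, so that $1\le Z_\lambda\le\Sigma(\lambda)$. We first find $\Gamma\ge1$ such that, for all $f$,
$$|(\pi_\lambda-\pi_{2\lambda})^Tf|\le\Gamma\,\mathcal E_{\pi_\lambda}(f).\tag{9}$$
In a breadth-first tree rooted at $u_*$, the subtree of any $u$ has mass at most $\Sigma(\lambda)\pi_\lambda(u)$. Telescoping along the tree gives
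$$\sum_u\pi_\lambda(u)|f_u-f_{u_*}|\le\Sigma(\lambda)\mathcal E_{\pi_\lambda}(f).$$
Since $\pi_{2\lambda}\le\Sigma(\lambda)\pi_\lambda$, we can take $\Gamma=2\Sigma(\lambda)^2$.

On a cycle, the subtree mass is at most $(C/\lambda)\pi_\lambda(u)$. On a torus, $\pi_\lambda$ is a product measure. If $E_i$ averages over coordinate $i$ and $E=E_1\cdots E_d$, then
$$E|f-Ef|\le\sum_iE|f-E_if|\le(C/\lambda)\mathcal E_{\pi_\lambda}(f).$$
Also $\pi_{2\lambda}\le C\pi_\lambda$ on a torus, so there we can take $\Gamma=C/\lambda$.

Now set $\beta=\lambda/\Gamma$ and
$$\nu_s=\Big(1-\frac{\alpha_o(s)}{10}\Big)\pi_{2\lambda}+\frac{\alpha_o(s)}{10}\pi_\lambda.$$
Neighboring entries of $\nu_s$ have ratio at most $e^{2\lambda}$, so
$$(\nu_s-P\nu_s)^Tf=\frac1{2\Delta}\sum_{\{u,v\}:\,u\sim v}(\nu_s(u)-\nu_s(v))(f_u-f_v)\le C\lambda\,\mathcal E_{\nu_s}(f).$$
From (9) and $|\alpha_o(s-1)-\alpha_o(s)|\le2\beta\alpha_o(s)$ we get $(\nu_{s-1}-\nu_s)^Tf\le2\lambda\,\mathcal E_{\nu_s}(f)$. Hence $\nu$ is admissible.

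Take $b=\pi_{2\lambda}(o)\ge e^{-2\lambda r_*}/\Sigma(\lambda)$ and $H=\pi_\lambda(o)/b$. The other experts have total mass at most $2e^{-5\lambda r_*/2}\Sigma(\lambda/6)\le b$, so (7) holds. Finally, $\nu_s$ decreases with the distance from $u_*$. $\square$

**Lemma 4.** *Let $G$ be a $\sigma$-expander and let $S$ be $R$-separated with $R\ge C$. Then the network admits pulses with $S'=S$, height $H\ge\lambda e^{c\lambda R}$, and rate $\beta=\lambda$. If $G$ is tree-like to radius $R$, one can take $\beta=\sqrt\lambda$.*

**Proof:** Since $R\le C\log n$, we may shrink $R$ by a constant factor so that $|B(o,R)|\le n/2$ for all $o\in S$. Expansion then gives $|B(o,r)|\le(1+\sigma)^{r-R}|B(o,R)|$ for $r\le R$.

If $u$ is at distance $r<R$ from an expert $o$, set
$$g_s(u)=1+\lambda e^{\lambda(R-r)}\alpha_o(s-\tau_r).$$
Set $g_s(u)=1$ elsewhere. In the general case take $\tau_r=0$. In the tree-like case take
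$$\tau_0=0,\qquad\tau_1=2,\qquad\tau_{r+1}-\tau_r=\frac{2\Delta+\tau_r-\tau_{r-1}}{\Delta-1}.$$
These increments lie in $[2,6]$, and $\psi(u)=\tau_{\operatorname{dist}(u,o)}$ satisfies $P\psi=\psi+1$ on $B(o,R-1)$. The pulse thus travels at the speed of the random walk.

We claim that
$$|g_{s-1}-Pg_s|\le C\lambda g_s.\tag{10}$$
If $u$ is at distance at least $R-1$ from $S$, then $|g-1|\le C\lambda$ at $u$ and its neighbors, which proves (10) at $u$. At the remaining vertices, the factor $e^{\lambda(R-r)}$ contributes a relative error of at most $C\lambda$. When $\beta=\lambda$, so does the time shift. In the tree-like case, expand $\alpha_o$ about $s-\psi(u)$. The first-order terms cancel because $P\psi=\psi+1$, leaving
$$\Big|\sum_vp_{uv}\alpha_o(s-\psi(v))-\alpha_o(s-1-\psi(u))\Big|\le C\beta^2\alpha_o(s-\psi(u)).$$
As $\beta^2=\lambda$, this proves (10).

Let $Z_s=\sum_ug_s(u)$ and $\nu_s=g_s/Z_s$. The growth and disjointness of the balls give $n\le Z_s\le(1+C\lambda)n$. Thus (7) holds with $b=1/n$ and $H=\lambda e^{\lambda R}$. Summing (10) gives $|Z_{s-1}-Z_s|\le C\lambda Z_s$. Hence $|\nu_{s-1}-P\nu_s|\le C\lambda\nu_s$, and the entries of $\nu_{s-1}-P\nu_s$ sum to zero.

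It remains to show, for a median $m$ of the entries of $f$, that
$$\sum_u\nu_s(u)|f_u-m|\le C\,\mathcal E_{\nu_s}(f).$$
For small $c_0$, neighboring entries of $\nu_s$ have ratio at most $1+\sigma/2$. The function $F=\nu_s\cdot(f-m)_+$ is supported on at most $n/2$ vertices. Applying edge expansion to its level sets gives
$$\Delta\sigma\sum_uF_u\le\sum_{\{u,v\}:\,u\sim v}|F_u-F_v|\le\mathcal E_{\nu_s}((f-m)_+)+\frac{\Delta\sigma}2\sum_uF_u.$$
Absorb the last term and add the same bound for $(m-f)_+$. $\square$

### Proof of Theorem 1

The sets $\mathcal A_\delta$ increase with $\delta$, so we may assume that $\delta$ equals the stated bound. Put $\epsilon=D/(4K)$. Let $T=\lfloor c_\epsilon\delta^{-2}\rfloor$ in case 1 and $T=\lfloor c_\epsilon\delta^{-1/2}\rfloor$ otherwise. Taking the constant $c$ in the theorem small makes $T$ as large as we wish. It also makes $\delta$ and $\delta R/T$ as small as we wish, with $t_{\rm mix}$ in place of $R$ in case 3.

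Call $(o,s)$ *bad* if $o\in S$ and $\langle\xi_o\rangle_s>-D/2$. By Hoeffding's inequality, this has probability at most $\rho=e^{-c_*T}$, where $c_*=D^2/(8K^2)$.

Fix an agent $u_0$ and a time $t$. Let $\nu_s^T$ be row $u_0$ of $A(t:s)$, and put
$$N=\sum_{s=1}^t\nu_s,\qquad\mathcal B=\sum_{s=1}^t\sum_{o\in S}\nu_s(o)\mathbf 1\{(o,s)\text{ is bad}\}.$$
By (5) and Lemma 2,
$$z_{u_0}(t)\le-\tfrac D4N(S)+2K\mathcal B+O(1).$$
The positivity bound preceding (3) shows that $N(S)$ grows at least linearly in $t$. It therefore suffices to prove that, almost surely,
$$\mathcal B\le\tfrac D{16K}N(S)+o(t).\tag{11}$$
Given the matrices, $\nu_s$ is the law at time $s$ of a walk that runs backward in time and crosses at most one edge per step. Bounds valid along every path may thus be averaged against $\nu$.

*Case 1.* By (6) and $R$-density, $t\le CR^de^{C\delta R}N(S)+O(1)$.

Divide time into slabs of length $\Lambda=\lfloor e^{c_*T/(d+2)}\rfloor\ge T$, and let $M=(2\Lambda+1)^d$. Define $Y(u,k)$ as $1/T$ times the number of times $s$ in slab $k$ at which some $(o,s)$ with $o\in B(u,\Lambda)$ is bad. These events are independent for times congruent modulo $T$, and each has probability at most $M\rho$. Hölder's inequality over the residue classes gives
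$$\mathbb Ee^{Y(u,k)}\le e^{2\Lambda M\rho}\le e.$$

Apply Lemma 7 with $m=2$ to the positions of a path at the starts of the slabs. For all large $t$, every path meets at most $CT^2t/\Lambda$ bad pairs. Hence
$$\mathcal B\le CT^2R^de^{C\delta R}\Lambda^{-1}N(S)+O(1).$$
Since $R\le CT^{3/2}$ and $\delta R/T$ is small, (11) follows.

*Cases 2 and 3.* For any $j$ and $s\le t-j$,
$$e^{-2\delta j}P^j\nu_{s+j}\le\nu_s\le e^{\delta j}P^j\nu_{s+j}.\tag{12}$$
If $j\ge t_{\rm mix}$, then (12) and the ergodic theorem give
$$\mathcal B\le3e^{3\delta j}\rho N(S)+o(t).\tag{13}$$
Taking $j=t_{\rm mix}$ proves case 3.

In case 2, let $p_0=(2\Delta)^{-R}$. Choose $j$ with $R\le j\le C(R+T)$ and $e^{-\sigma j}\le p_0\rho/4$. Then $P^j(u,S)\ge p_0$ for every $u$, and $3\delta j\le c_*T/2$. If $n<2/(p_0\rho)$, then $j\ge t_{\rm mix}$ and (13) applies.

Otherwise, all entries of $P^j$ are at most $p_0\rho$. For $s>j$, put
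$$F(u,s)=\sum_{o\in S}P^j(u,o)\mathbf 1\{(o,s-j)\text{ is bad}\},\qquad Y(u,s)=\frac{(F(u,s)-2\rho P^j(u,S))_+}{p_0\rho},$$
and set both to zero for $s\le j$. Independence across experts and the inequality $e^a\le1+2a$ on $[0,1]$ give $\mathbb Ee^{Y(u,s)}\le2$.

By Lemma 7 with $m=T$ and $M=\Delta+1$, for all large $t$ every path $(u_s)$ satisfies
$$\sum_{s\le t}F(u_s,s)\le2\rho\sum_{s\le t}P^j(u_s,S)+CTp_0\rho t\le CT\rho\sum_{s\le t}P^j(u_s,S).$$
Averaging over paths and using (12) twice gives $\mathcal B\le CT\rho e^{3\delta j}N(S)+O(1)$. This implies (11). $\square$

### Proof of Theorem 2

Suppose the network admits pulses of rate $\beta$ and height $H$. Select block $k$ for expert $o$ when all her signals in that block are misleading. These blocks almost surely have frequency $q^T$.

Apply (8) with $\zeta_s=\xi_o(s)$. For a suitable $T\le C/\beta$, the bracket is at least $\kappa/(40\beta)$ on each selected block. The experts outside $S'$ contribute at least $-Kb$ per step in total. Lemma 1 with $f=z$ therefore gives
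$$\liminf_{t\to\infty}\frac{\nu_t^Tz(t)}t\ge b|S'|\Big(\frac{\kappa Hq^T}{40\beta T}-2K\Big).$$
By (3), the agents mislearn almost surely whenever
$$\log H\ge C/\beta.\tag{14}$$

In cases 1 and 4, use Lemma 3 with $r_*=\lfloor R/2\rfloor$. Separation puts all other experts at distance at least $3r_*$ from $u_*$. In case 4, the rate does not depend on $R$, so both the remaining hypothesis of that lemma and (14) hold for large $R$. On a torus we have $\Sigma(\lambda)\le C\lambda^{-d-1}$ and $\beta=c\lambda^2$, so both hold when $\delta R\ge C\delta^{-2}$.

In cases 2 and 3, use Lemma 4. Condition (14) holds when $\delta R\ge C\delta^{-1/2}$ and when $\delta R\ge C\delta^{-1}$, respectively. $\square$

### Proof of Theorem 3

Let $o$ be the expert, and let $m_s=x_o(s)l(\cdot|\theta^\dagger)+y_o(s)l(\cdot|\theta^*)$ be her forecast. As in [1, 2], concavity of the logarithm turns (2) into
$$\log x(s)\ge A(s-1)\log x(s-1)+\zeta_s^\dagger e_o,\qquad\log y(s)\ge A(s-1)\log y(s-1)+\zeta_s^*e_o.$$
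Here $e_o$ is the coordinate vector,
$$\zeta_s^\dagger=a_{oo}(s-1)\log\frac{l(\omega_{o,s}|\theta^\dagger)}{m_{s-1}(\omega_{o,s})},$$
and $\zeta^*_s$ is defined likewise with $\theta^*$. Both are bounded by $K$ in absolute value. A misleading signal gives $\zeta_s^\dagger\ge c\,y_o(s-1)$. Pinsker's inequality gives $\mathbb E[\zeta_s^*|\mathcal F_{s-1}]\ge c\,x_o(s-1)^2$.

It suffices to prove each part with a constant multiple of $\eta$ in place of $\eta$. In parts 1 and 2 we discard a finite initial period so that Lemma 8 applies.

*Proof of 1.* We may assume $\delta=c_\eta(\log n)^{-2/3}$. Let $\nu$ be an absolute probability sequence for the realized chain. By (12) with $j=t_{\rm mix}$, its entries lie between
$$w^-=\frac{e^{-2\delta j}}{2n}\quad\text{and}\quad w^+=\frac{3e^{\delta j}}{2n}.$$
For large $n$, both lie in $[n^{-1.1},n^{-0.9}]$. The quantity $\Phi_s=\nu_s^T\log y(s)\le0$ satisfies $\Phi_s\ge\Phi_{s-1}+\nu_s(o)\zeta_s^*$.

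We first relate $\Phi$ to $\bar x$. By Lemma 8 and the Cauchy–Schwarz inequality,
$$\bar x(s)\le\nu_s^Tx(s)+C\sqrt{w^+}\le-\Phi_s+\eta.\tag{15}$$
Conversely, suppose $\bar x(s)<\eta/8$. Then all but $C/\eta^2$ agents have $x_u(s)\le\eta/4$. Also, $\bar y\ge1/2$ at time $s-\operatorname{diam}G$, so every agent has $\log y_u(s)\ge-C\log n$. Therefore
$$\Phi_s\ge-\eta/2-C\eta^{-2}w^+\log n>-\eta.$$
By the last assertion of Lemma 8, there is thus $D_\eta>0$ such that $\mathbb E[\zeta_{s+1}^*|\mathcal F_s]\ge D_\eta$ whenever $\Phi_s\le-\eta$. This implication holds path by path, so $\Phi$ need not be adapted.

Let $\chi_s=\zeta_s^*-\mathbb E[\zeta_s^*|\mathcal F_{s-1}]$, $\epsilon=D_\eta/(8K)$ and $T=\lfloor c_\epsilon\delta^{-1/2}\rfloor$. Call $s$ bad if $\langle\chi\rangle_s<-D_\eta/2$. By Azuma's inequality, this has probability at most $\rho=\exp(-TD_\eta^2/(32K^2))$ given $\mathcal F_{s-1}$. Fix $c_\eta$ so small that $\rho w^+/w^-\to0$ as $n\to\infty$.

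Divide time into slabs of length $\Lambda=\lceil\sqrt n\rceil$. Call a slab *exceptional* if it contains more than $3\rho\Lambda$ bad times. Hölder's inequality over residues modulo $T$ bounds the conditional probability of this by $\exp(2-\rho\Lambda/T)$. Since $T\le C_\eta(\log n)^{1/3}$, this is at most $n^{-2}$. The martingale strong law, applied separately to even and odd slabs, shows that exceptional slabs have upper frequency at most $n^{-2}$.

Within a slab, $\Phi$ falls by at most $K\Lambda w^+\le\eta$. So if a slab ends with $\Phi<-2\eta$, then $\Phi\le-\eta$ throughout it. If such a slab is not exceptional, Lemma 2(a) shows that $\Phi$ increases across it by at least
$$\tfrac14D_\eta\Lambda w^--6K\rho\Lambda w^+-Cw^+/\delta\ge1/n.$$

Hence $\min\{\Phi,-2\eta\}$ gains at least $1/n$ on each such slab, loses at most $\eta$ on an exceptional slab, and does not decrease on any other slab. As it is bounded above, slabs ending with $\Phi<-2\eta$ have upper frequency at most $2/n$. After any other slab, (15) gives $\bar x\le4\eta$ throughout the next one.

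*Proof of 2.* Take the pulses of Lemma 4 with $\beta=\sqrt\lambda$. Call a block *eligible* if $\bar y\ge2\eta$ just before it. Select the eligible blocks in which every signal is misleading.

We use $T\le C_\eta/\beta\le C_\eta(\log n)^{1/3}$. By Lemma 8, $\bar y$ moves by at most $\eta$ during a block, so $\zeta_s^\dagger\ge c_\eta$ on selected blocks. We can therefore choose $T$ so that the bracket in (8) is at least $c_\eta/\beta$.

Since $\log x\le0$, Lemma 1 bounds the left side of (8) from above by $O(1)$. Selected blocks thus have upper frequency at most $C_\eta/H$. Given the past, an eligible block is selected with probability $q^T$. By the martingale strong law, eligible blocks have upper frequency at most $C_\eta/(Hq^T)$. This is at most $\eta$ when $\delta R\ge C_\eta\delta^{-1/2}$. On all other blocks, $\bar y\le3\eta$.

*Proof of 3.* Take the pulses of Lemma 3 with $u_*=u$, and select every block in which all signals are misleading. In $\mathcal E_{\nu_s}$, keep only the edges of a geodesic from $o$ to $u$. Lemma 1 then gives $\sum_{s\le t}\nu_s(o)\zeta_s\le O(1)$, where
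$$\zeta_s=\zeta_s^\dagger+\frac\delta{4\Delta}|\log x_o(s-1)-\log x_u(s-1)|.$$
On selected blocks, $\zeta_s\ge c\delta\,y_u(s-1)$, because $|\log x_o-\log x_u|\ge|y_o-y_u|$. Keep only the term $s=s_k$ in the bracket of (8).

Under the slanted policy, information crosses at most one edge per step. So if $r_*>T$, then $y_u(s_k-1)$ is determined before block $k$ begins. The martingale strong law now gives
$$\limsup_{m\to\infty}\frac1m\sum_{k\le m}y_u(s_k-1)\le\frac C\delta\Big(\frac{e^{-\beta T/2}}\beta+\frac T{Hq^T}\Big).$$
Take $T$ to be a sufficiently large multiple of $\delta^{-2}\log\frac1{\delta\eta}$, rounded to an odd integer. The hypothesis on the distance ensures that $r_*>T$ and that the right side is at most $\eta$. Finally, average over the $T$ possible offsets of the blocks. $\square$

## 5. APPLICATIONS

### 5.1 The Critical Bias

Let $\delta_c$ be the supremum of those $\delta\le1/2$ for which every $\delta$-policy yields almost-sure learning under the log-linear rule.

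**Corollary 1.** *(a) On a torus whose experts are $R$-separated and $2R$-dense, $cR^{-1/3}\le\delta_c\le CR^{-1/3}$. With one expert, $\delta_c\asymp n^{-1/(3d)}$.*

*(b) Fix $\Delta\ge3$ and place one expert at a fixed vertex of a uniformly random $\Delta$-regular graph. With probability tending to one, $\delta_c\asymp(\log n)^{-2/3}$, and parts 1 and 2 of Theorem 3 apply with $R\asymp\log n$.*

**Proof:** Part (a) follows from Theorems 1 and 2, with $R=\operatorname{diam}G$ for one expert.

In (b), the graph is a $\sigma$-expander for some $\sigma=\sigma(\Delta)>0$ with probability tending to one [12]. Exposing the ball of radius $\lfloor\frac14\log_{\Delta-1}n\rfloor$ in the configuration model uses at most $Cn^{1/4}$ pairings. This ball therefore contains a cycle with probability at most $Cn^{-1/2}$. Since $\operatorname{diam}G\le C\log n$, the three theorems apply. $\square$

### 5.2 Confirmation Bias

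The slant need not be aimed at a particular state. Say that the agents have *confirmation bias $\delta$* if each applies Definition 2 to whichever state she currently finds more likely.

**Corollary 2.** *In each case of Theorem 2, agents who follow the log-linear rule with confirmation bias $\delta$ mislearn with positive probability.*

**Proof:** The slanted update of $z$ is monotone and commutes with adding constants. By Theorem 2, there is therefore a $z_0$ such that the slanted process, started from any $z\ge z_0\mathbf 1$, stays positive and tends to $+\infty$ with positive probability. While $z$ is positive, the two policies coincide. A sufficiently long run of misleading signals at all experts brings $z$ above $z_0\mathbf 1$ under any policy. $\square$

## 6. CONCLUSIONS AND FUTURE DIRECTIONS

Class $\mathcal P^*$ and recurring connectivity, even on every realization, do not ensure learning once the weights depend on beliefs. For two states and the log-linear rule, we found the order of the tolerable dependence on tori and tree-like expanders. For the linear rule with one expert, we found it for long-run average beliefs on random regular graphs.

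Three gaps remain.

1. ***General Expanders:*** Without the tree condition, our bounds on $\delta_c$ are $cR^{-2/3}$ and $CR^{-1/2}$.
2. ***The Linear Rule on Tori:*** We have not proved a converse to part 3 of Theorem 3.
3. ***Smooth Dependence and Finite Horizons:*** The slanted policy reacts to arbitrarily small differences in belief, and our conclusions are asymptotic in time. We do not know the thresholds under a prescribed modulus of continuity or a prescribed horizon.

## Appendix: Relevant Lemmas

**Lemma 5.** *On a torus, let $\nabla_j(u,o)=\sum_{v\sim u}|P^j(v,o)-P^j(u,o)|$. For $a>0$, $\ell\ge1$, $j\le2\ell^2$ and $1\le h\le r\le\ell^2$,*
$$\sum_ue^{a\operatorname{dist}(u,o)/\ell}\,\nabla_j(u,o)\le\frac{C_a}{\sqrt{j+1}},$$
$$\sum_ue^{a\operatorname{dist}(u,o)/\ell}\,|P^{r+h}(u,o)-P^r(u,o)|\le C_a\sqrt{h/r}.$$

**Proof:** It suffices to work on $\mathbb Z^d$ and sum over lifts. Each step picks a coordinate uniformly and changes it by $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. After $k$ steps in one coordinate, that coordinate has law $q_k(i)=4^{-k}\binom{2k}{k+i}$, and
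$$q_k(i)-q_k(i+1)=\frac{2i+1}{2k+1}\,4^{-k}\binom{2k+1}{k+i+1}.$$

Condition on the number of steps in each coordinate. The Cauchy–Schwarz inequality and the sub-Gaussian bound for binomial variables bound the weighted gradient in the given coordinate by $C_a/\sqrt{k+1}$. Since $\mathbb E(k+1)^{-1}\le d/(j+1)$, the first estimate follows.

The function $P^{r+h}(\cdot,o)$ is the average of the translates of $P^r(\cdot,o)$ by an $h$-step displacement $X$. Telescoping each translation bounds the second sum by $C_ar^{-1/2}\,\mathbb E[|X|e^{a|X|/\ell}]\le C_a\sqrt{h/r}$. $\square$

We use the following consequence of Delmotte's parabolic Harnack inequality [11] for the lazy walk on $\mathbb Z^d$. It passes to tori by summing over lifts. There is $C_0=C_0(d)\ge1$ such that, for all integers $\ell\ge1$ and all $w$,
$$P^{\ell^2}(w,u)\le C_0P^{2\ell^2}(w,v)\qquad\text{whenever }\operatorname{dist}(u,v)\le\ell.\tag{16}$$

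**Lemma 6.** *On a torus, the stationary law $\pi$ of any $A\in\mathcal A_\delta$ satisfies $\pi(u)\le Ce^{C\delta\operatorname{dist}(u,v)}\pi(v)$ for all $u,v$.*

**Proof:** Let $\epsilon_0$ be a small constant. Neighboring entries of $\pi$ have ratio at most $4\Delta$, which settles the case $\delta>\epsilon_0$. Otherwise put $\ell=\lfloor\epsilon_0/\delta\rfloor$ and
$$M(A)=\max\{\pi(u)/\pi(v):\operatorname{dist}(u,v)\le\ell\}.$$

Suppose $M(A)\le4C_0$. Then $\pi(w)\le(4C_0)^{1+\operatorname{dist}(w,u)/\ell}\pi(u)$ for all $w,u$. The identity $\pi^T-\pi^TP^{\ell^2}=\sum_{j<\ell^2}\pi^T(A-P)P^j$ and Lemma 5 give
$$|\pi-P^{\ell^2}\pi|\le C\delta\ell\,\pi\le\pi/4.$$
For $\operatorname{dist}(u,v)\le\ell$, inequality (16) then yields
$$\pi(u)\le\tfrac43C_0(P^{2\ell^2}\pi)(v)\le\tfrac43\big(\tfrac54\big)^2C_0\pi(v)\le3C_0\pi(v).$$

Thus $M$ takes no value in $(3C_0,4C_0]$ on $\mathcal A_\delta$. It is continuous on this convex set and $M(P)=1$, so $M\le3C_0$ throughout. Chain this bound along a geodesic. $\square$

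The next lemma is a standard path-counting bound.

**Lemma 7.** *Let $Y(u,k)\ge0$ satisfy $\mathbb Ee^{Y(u,k)}\le e$. Suppose that, within each residue class of $k$ modulo $m$, the vectors $Y(\cdot,k)$ are independent. Consider a fixed family of sequences $(u_k)$ of agents with at most $M$ choices of $u_{k+1}$ given $u_k$. Almost surely, for all large $t$, every such sequence satisfies $\sum_{k\le t}Y(u_k,k)\le m(2+\log M)t$.*

**Proof:** For one sequence, Hölder's inequality gives $\mathbb E\exp(\frac1m\sum_{k\le t}Y(u_k,k))\le e^t$. There are at most $nM^t$ sequences of length $t$, so the bound fails with probability at most $ne^{-t}$. Apply the Borel–Cantelli lemma. $\square$

**Lemma 8.** *Consider the linear rule with one expert $o$ on a $\sigma$-expander, under any $\delta$-policy with $\delta\le\sigma/2$. After a deterministic finite time,*
$$\|x(t)-\bar x(t)\mathbf 1\|_2\le C,\qquad|\bar x(t+1)-\bar x(t)|\le C/\sqrt n.$$
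*If also $n\ge C_\eta$, then after such a time $\bar x(t)\ge\eta$ implies $x_o(t)\ge c_\eta$, and $\bar y(t)\ge\eta$ implies $y_o(t)\ge c_\eta$.*

**Proof:** The vector $x(t+1)-A(t)x(t)$ is supported on $o$ and has norm at most 1. Also $(A(t)-P)\mathbf 1=0$ and $\|A(t)-P\|_2\le\delta$. Writing $x^\perp=x-\bar x\mathbf 1$, we obtain
$$\|x^\perp(t+1)\|_2\le(1-\sigma/2)\|x^\perp(t)\|_2+1,$$
$$|\bar x(t+1)-\bar x(t)|\le\frac{\delta\|x^\perp(t)\|_2+1}{\sqrt n}.$$
This proves the first two bounds.

Let $k=\lceil C/\eta^2\rceil$ and suppose $\bar x(t)\ge\eta$. For large $n$, we have $\bar x(t-k)\ge3\eta/4$ and $|B(o,k)|\ge k$. Some $u\in B(o,k)$ therefore has $x_u(t-k)\ge\eta/2$. By (2), $x_v(s+1)\ge c\,x_w(s)$ whenever $w=v$ or $w\sim v$. Hence $x_o(t)\ge c^k\eta/2$. The same argument applies to $y$. $\square$
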